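\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\Conv}{\mathcal C}
\newcommand{\Kup}{\mathcal K}

\begin{document}

\title{A short proof of a converse of Moreau's decomposition theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be the projection onto a closed convex set $\Conv\subseteq\R^n$ with respect to a differentiable strongly quasiconvex function $\varphi$. A theorem of A.~B.~N\'emeth and S.~Z.~N\'emeth says that $I-P$ is a retraction exactly when $\Conv$ is a cone. We prove it directly from the definitions: if $I-P$ is a retraction and $\Conv$ is not a cone, a single minimization produces a point at which $\varphi$ is not differentiable. No polar cones or characterizations of projections are needed. The proof also covers functions with nonzero critical points, for which the characterizations used in the original argument fail. An example in the plane shows that differentiability cannot be dropped.
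\end{abstract}

\section{Introduction}

Nearest points give a concrete form to the duality of convex cones. By Moreau's decomposition theorem \cite{Moreau}, the metric projections onto a closed convex cone $\Kup$ of a real Hilbert space and onto its polar $\Kup^\circ$ satisfy
\begin{equation}\label{moreau}
P_\Kup+P_{\Kup^\circ}=I.
\end{equation}
In particular, $I-P_\Kup$ is idempotent.

It is natural to ask whether only cones behave in this way. Soltan \cite[Theorem 1.2]{Soltan} showed that two closed convex sets whose Euclidean projections add up to $I$ are mutually polar cones. Kumar, Abu Baker and Botelho \cite{KAB} gave necessary conditions for $I-P$ to be idempotent when $P$ is a metric projection in a normed space. A.~B.~N\'emeth and S.~Z.~N\'emeth \cite[Theorem 4]{Converses} treated projections onto closed convex subsets of $\R^n$ defined by a differentiable strongly quasiconvex function $\varphi$, and found that the idempotence of $I-P$ characterizes cones.

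Their proof, the only earlier one known to us, introduces the cone generated by the set, the polar of that cone and a second projection. It then identifies the two projections by means of two gradient criteria quoted from Ferreira and N\'emeth \cite{FN}. We prove the same theorem with none of these ingredients. The only result we use is that a continuous function attains its minimum on a nonempty compact set. This also removes a gap, since the criteria fail when $\nabla\varphi$ vanishes away from the origin, which the hypotheses allow (Remark~\ref{critical}).

Our contribution is the proof of necessity. Its device, subtracting a linear term and then minimizing, is borrowed from proofs of mean value theorems; compare \cite{CL}. The reformulation \eqref{pol} below is also the starting point of \cite{Converses}, and the argument for sufficiency is that of \cite{Kernel}.

\section{Terminology}

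The inner product and the norm of $\R^n$, or of a real Hilbert space, are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $I$ is the identity mapping. A \emph{convex cone} is a nonempty convex set closed under multiplication by nonnegative scalars; such a set is closed under addition too. The \emph{polar} of a convex cone $\Kup$ is $\Kup^\circ=\{x:\langle x,y\rangle\le0\text{ for all }y\in\Kup\}$.

\section{Polarizable retractions}

\begin{definition}
A mapping $P$ of a real vector space into itself is a \emph{retraction} if $P^2=P$. A retraction $P$ is \emph{polarizable} if $I-P$ is also a retraction.
\end{definition}

As $(I-P)^2x=(x-Px)-P(x-Px)$, a retraction $P$ is polarizable if and only if
\begin{equation}\label{pol}
P(x-Px)=0\qquad\text{for all }x.
\end{equation}

\section{The generalized metric projection}

Let $\varphi:\R^n\to[0,\infty)$ be continuous, with $\varphi(0)=0$, and \emph{strongly quasiconvex}, which means that
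\[
\varphi(\lambda u+(1-\lambda)v)<\max\{\varphi(u),\varphi(v)\}\qquad(u\ne v,\ 0<\lambda<1).
\]
Taking $v=0$ shows that $\varphi$ is positive away from the origin and increases along every ray from the origin.

\begin{definition}
The \emph{$\varphi$-projection} onto a nonempty closed convex set $\Conv\subseteq\R^n$ is the mapping
\[
P_\Conv^\varphi x=\argmin\{\varphi(x-y):y\in\Conv\},\qquad x\in\R^n.
\]
\end{definition}

As in \cite{Converses}, the definition takes the minimum to be attained (but see Remark~\ref{hyp}). The minimizer is unique, because the midpoint of two distinct minimizers would give a smaller value. Each point of $\Conv$ is its own projection, so $P_\Conv^\varphi$ is a retraction.

\subsection{The polarizability of the projection}

\begin{theorem}[A.~B.~N\'emeth and S.~Z.~N\'emeth]\label{main}
Let $\varphi:\R^n\to[0,\infty)$ be differentiable and strongly quasiconvex, with $\varphi(0)=0$, and let $\Conv\subseteq\R^n$ be nonempty, closed and convex. Then $P=P_\Conv^\varphi$ is polarizable if and only if $\Conv$ is a convex cone.
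\end{theorem}

\begin{proof}
\textbf{The necessity.} Assume \eqref{pol}, so that $0\in\Conv$. If $\Conv$ is not a cone, some positive multiple $x$ of a point of $\Conv$ lies outside $\Conv$. By convexity, $sx\in\Conv$ for all small $s>0$. Let $\delta>0$ be the Euclidean distance from $x$ to $\Conv$, choose $0<\varepsilon<\min_{\|u\|=\delta}\varphi(u)$, and put
\[
F(t,y)=\varphi(tx-y)-\varepsilon t,\qquad (t,y)\in[0,1]\times\Conv.
\]
Since $\varphi$ increases along rays, $F(t,y)\le0$ implies $\|tx-y\|<\delta$. Thus the closed set $\{F\le0\}$, which contains $(0,0)$, is bounded and has no point with $t=1$. Hence $F$ attains its minimum at some $(t,y)$ with $t<1$.

Minimality in the second variable says that $y=P(tx)$. By \eqref{pol}, the vector $r=tx-y$ satisfies $Pr=0$. For all small $s>0$ we therefore have
\begin{align*}
\varphi(r+sx)&\ge\varphi(r)+\varepsilon s, &&\text{because } F(t+s,y)\ge F(t,y),\\
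\varphi(r-sx)&\ge\varphi(r), &&\text{because } Pr=0 \text{ and } sx\in\Conv.
\end{align*}
The first line gives $\langle\nabla\varphi(r),x\rangle\ge\varepsilon$ and the second gives $\langle\nabla\varphi(r),x\rangle\le0$, a contradiction.

\medskip
\textbf{The sufficiency.} Let $\Conv$ be a convex cone and $x\in\R^n$. For every $v\in\Conv$ we have $Px+v\in\Conv$, so $\varphi(x-Px-v)\ge\varphi(x-Px)$. Thus $0\in\Conv$ is the projection of $x-Px$, which is \eqref{pol}.
\end{proof}

The choice $\varphi=\|\cdot\|^2$, together with \eqref{moreau}, gives the Euclidean converse of Moreau's theorem \cite[Corollary 1]{Converses}. The authors of \cite{Converses} note that their argument can be adapted to Hilbert spaces. In that setting it is enough to add two inequalities.

\begin{corollary}\label{hilbert}
Let $P$ be the metric projection onto a nonempty closed convex subset $\Conv$ of a real Hilbert space. If $Q=I-P$ is a retraction, then $\Conv$ is a convex cone and $Q=P_{\Conv^\circ}$.
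\end{corollary}

\begin{proof}
Take $a,b\in\Conv$ and put $p=P(a+b)$ and $r=a+b-p$. By \eqref{pol}, $Pr=0$. The standard inequality $\langle z-Pz,y-Pz\rangle\le0$ for $y\in\Conv$, applied to $(z,y)=(r,a)$ and to $(z,y)=(a+b,b)$, gives
\[
\|r\|^2=\langle r,a\rangle+\langle r,b-p\rangle\le0.
\]
Hence $a+b=p\in\Conv$. A convex set that contains $0$ and is closed under addition is a convex cone, and \eqref{moreau} identifies $Q$.
\end{proof}

\section{Final remarks}

Nothing in this section is needed for the proofs above.

\begin{remark}\label{critical}
The necessity proof in \cite{Converses} ends with an appeal to Theorem 3 of that paper. It asserts that a point $p$ of a closed convex cone $\Kup$ equals $P_\Kup^\varphi x$ as soon as
\[
\nabla\varphi(x-p)\in\Kup^\circ\qquad\text{and}\qquad\langle\nabla\varphi(x-p),p\rangle=0.
\]
This criterion comes from \cite{FN}, which deals with convex functions. It fails if $\nabla\varphi(u)=0$ for some $u\ne0$: take $\Kup=\R^n$, $x=u$ and $p=0$. The same choice contradicts the sufficiency part of the other criterion, \cite[Theorem 2]{Converses}. Such points $u$ do occur. The polynomial $\varphi(u)=1+(\|u\|^2-1)^3$ is a strictly increasing function of $\|u\|$ and satisfies the hypotheses of Theorem~\ref{main}, yet its gradient vanishes on the unit sphere. Our proof is unaffected, because it never infers minimality from a condition on the gradient.
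\end{remark}

\begin{remark}\label{hyp}
No growth condition on $\varphi$ and no existence theorem for projections was used. If $P$ is defined only at those points where the minimum is attained, and polarizability is read as \eqref{pol} at those points, the proof of Theorem~\ref{main} is unchanged: the necessity part itself constructs $P(tx)$.
\end{remark}

It is asked in \cite{Converses} whether the differentiability assumption can be weakened. Our proof differentiates only $s\mapsto\varphi(r+sx)$, so it suffices that the continuous function $\varphi$ be differentiable along every line. The assumption cannot be omitted, even for norms.

\begin{example}
On $\R^2$ let $\varphi(u)=\|u\|+|u_1|$. This is a strictly convex norm, and so it is strongly quasiconvex. Put $f(\tau)=\min\{0,1-\tau\}$ and $\Conv=\{y:y_2\le f(y_1)\}$. The set $\Conv$ is closed and convex. It contains $(1,0)$ but not $(2,0)$, so it is not a cone.

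Let $x\notin\Conv$ and $h=x_2-f(x_1)>0$. Since $f$ is $1$-Lipschitz, every $y\in\Conv$ satisfies
\[
\varphi(x-y)\ge x_2-y_2+|x_1-y_1|\ge x_2-f(y_1)+|x_1-y_1|\ge h=\varphi(0,h).
\]
So $P=P_\Conv^\varphi$ maps $x$ to $(x_1,f(x_1))$. Applying this formula to the point $x-Px=(0,h)\notin\Conv$ gives $P(x-Px)=0$. For $x\in\Conv$ we have $P(x-Px)=P0=0$ as well. Hence $P$ is polarizable.
\end{example}

\section{Declaration about use of AI}

This note, including its proofs, was written by an AI system.

\end{document}
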